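# Aggregating Self-Selected Binary Ratings

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the aggregation of binary ratings from users of unknown reliability when the items a user rates may depend on their true qualities and on earlier ratings. Each rating is still a fresh coin toss. We show that the error bound of Dalvi, Dasgupta, Kumar, and Rastogi for regular expanders survives such self-selection. We then determine how far its dependence on $\Delta$, the number of ratings per item, can be improved when the assignment is distributed exactly as a random graph with independent edges.

Let $\omega$ be the mean squared reliability. As the number of users grows, nontrivial worst-case estimation of the reliabilities is possible if and only if $\Delta\omega>(1-e^{-2\Delta})/2$, even with unlimited ratings per user. Above this threshold an error floor remains. For $\omega\le1/6$ and $\Delta\to\infty$, the floor is $\exp(-\Delta((1-\omega)^{-1/2}-1)+o(\Delta))$. Neither the threshold nor the floor exists when the same random graph is drawn in advance.

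**Keywords:** Crowdsourcing, self-selection, lower bounds, spectral methods

## 1. INTRODUCTION

Crowdsourcing systems label items by collecting several noisy opinions on each. Users differ in accuracy, so the system must learn whom to trust, and it usually has only the ratings to learn from. The standard model gives each item a binary quality and each user a reliability, which sets the bias of the coin she tosses whenever she rates.

Dalvi et al. [2] observed that the system often does not control who rates what, and so they analyzed arbitrary assignment graphs. Suppose each user rates $D$ items, each item receives $\Delta$ ratings, and the mean squared reliability is $\omega$. On a sufficiently good expander, and provided $\Delta=\Omega(1/\omega)$ and $D$ is large enough, their algorithm estimates the reliabilities with error $\tilde O(1/\Delta+1/\sqrt D)$. Both appearances of $\Delta$ look wasteful. On a random graph a constant number of ratings per item allows consistent estimation, however weak the crowd [1, 8, 15].

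These results assume that the graph is settled before any coin is tossed, which is doubtful when the assignment is uncontrolled. Users see earlier ratings when they choose items, and a wrongly rated item is more likely to be appealed and sent to someone else. The resulting graph can look perfectly random and still be correlated with the users' mistakes. We ask which guarantees remain possible in this situation.

**Main results.** Users arrive in a known order. The items given to each may depend on the true qualities, the reliabilities, and all earlier ratings. Our first two results require the final graph to have exactly the law of a random graph with independent edges.

First, we find a sharp threshold at
$$\Delta\omega=\tfrac12(1-e^{-2\Delta}).$$
Up to this point, an informative crowd can produce exactly the same distribution of data as a crowd of fair coins, for every $D$. Beyond it, an exponential-time estimator beats the trivial one by a constant, with $D$ independent of the number of users (Theorem 4.2).

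Second, for large fixed $\Delta$ the error does not vanish as $D\to\infty$. It is exponentially small in $\Delta$, and we find the exact exponent for $\omega\le 1/6$ (Theorem 4.3).

Third, the algorithm of [2] keeps its guarantee on every self-selected regular expander, with a better dependence on $D$ (Theorem 4.4).

Thus under self-selection a condition $\Delta=\Omega(1/\omega)$ is necessary even on random graphs. On those graphs the term $1/\Delta$ can be improved to an exponential but cannot be removed. Our lower bounds concern self-selection only, and do not apply to graphs fixed in advance.

## 2. RELATED WORK

The rating model is the one-coin case of Dawid and Skene [3]. Ghosh et al. [5] and Karger et al. [6] analyze random assignments. The analysis in [6] needs only the product $D\Delta\omega^2$ to exceed a constant, so a large $D$ compensates for a small $\Delta$. Zhang et al. [15] and Bonald and Combes [1] give minimax bounds for the reliabilities, Gao et al. [4] find the exact exponent of the item error, and Ma et al. [8] characterize identifiability on fixed graphs. In all of these bounds the graph is independent of the mistakes.

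Adaptive assignment has been studied as a tool of the system [6, 7, 13]. There the rule uses only observed data, so it does not change the likelihood. Our rules are unknown and may use the true qualities, which makes the selection non-ignorable in the sense of Rubin [12]. Adaptive sampling is also known to bias sample means [10]. Closest in spirit is the work of Moitra et al. [9], who show that a semirandom adversary moves the threshold for community detection. Their adversary edits the data, whereas ours never alters or hides a rating.

Our upper bounds use three standard ideas: log-odds voting [11], the Cauchy–Schwarz argument behind the Johnson bound in list decoding, and the matrix Freedman inequality [14].

## 3. PROBLEM DESCRIPTION

There are $m$ items with qualities $q\in\{-1,1\}^m$ and $n$ users with reliabilities $w\in[-1,1]^n$. Write $\omega=\frac1n\|w\|^2$; this is $\bar w^2$ in [2]. The ratings form a matrix $U\in\{-1,0,1\}^{m\times n}$, and $G_{ij}=|U_{ij}|$ is the assignment. Let $\delta_i$ be the number of ratings of item $i$.

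### 3.1 Rating generation model

Users arrive in the order $1,\dots,n$. When user $j$ arrives, a *selection rule* chooses the $j$th column of $G$. It may use $q$, $w$, the earlier ratings, and private randomness. For each chosen item, independently of everything so far, the user then reports $U_{ij}=q_i$ with probability $(1+w_j)/2$ and $-q_i$ otherwise.

A rule that ignores the ratings gives the model of [2], where $G$ may already be related to $q$ and $w$ in any way. The only new freedom is to look at earlier ratings.

Let $p=\Delta/n<1$ and $D=mp$. A rule is *uniform* if the entries of $G$ are independent Bernoulli$(p)$ variables. An *instance* consists of $q$, $w$, and a rule that is uniform for them.

### 3.2 Problem definition

An estimator sees $U$ and knows $\Delta$ and $\omega$, but not the rule. Since $(q,w)$ and $(-q,-w)$ cannot be distinguished, we use the pseudometric
$$\operatorname{dist}(x,y)^2=\frac1n\min_{\pm}\|x\pm y\|^2 .$$
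Let $R_{m,n}=\inf_{\hat w}\sup\mathbb E\operatorname{dist}(\hat w,w)^2$. The infimum is over randomized estimators, and the supremum is over instances with the given $\Delta$ and $\omega$. The trivial estimate $\hat w=0$ has error $\omega$. To describe the error with unlimited data, define
$$R_-=\liminf_{n\to\infty}\ \inf_m R_{m,n},\qquad R_+=\limsup_{n\to\infty}\ \limsup_{m\to\infty}R_{m,n}.$$

## 4. TECHNIQUES

### 4.1 Background

Let $Z_{ij}=U_{ij}-q_iG_{ij}w_j$. Taken in order of arrival, these are martingale differences. Hence, if each $a_{ij}$ is determined by the time user $j$'s items have been selected, then
$$\mathbb E\Big(\sum_{ij}a_{ij}Z_{ij}\Big)^2\le\mathbb E\sum_{ij}a_{ij}^2G_{ij}.\tag{1}$$

**FACT 4.1.** *If $\big||x\cdot z|-|y\cdot z|\big|\le\epsilon$ for every unit vector $z$, then $\operatorname{dist}(x,y)^2\le2\epsilon^2/n$.*

To see this, take $z$ along $x$, and then along the component of $y$ orthogonal to $x$.

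For comparison with what follows, suppose a uniform rule ignores the ratings. As $m\to\infty$, the off-diagonal entries of $U^tU/(mp^2)$ converge to $w_jw_k$. They determine $ww^t$ to within $1$ in spectral norm, and so determine $w$ to error $2/n$ by Fact 4.1. For such rules the analogue of $R_+$ is zero for all $\Delta$ and $\omega$.

### 4.2 A sharp threshold

Our main example is built backwards. Fill a random graph with fair coins, and declare the quality of each item to be its last rating. A rating by user $j$ is the last with probability $(1-p)^{n-j}$, and otherwise it is unrelated to the quality. We will see that this is a legitimate run of the model with $w_j=(1-p)^{n-j}$. Its rule resembles an appeals process: an item is more likely to be rated again if its latest rating is wrong.

This example turns out to be extremal. Let
$$\omega^*=\frac{1-e^{-2\Delta}}{2\Delta}.$$

**THEOREM 4.2 (THRESHOLD).** *Fix $\Delta>0$ and $\omega\in(0,1]$.*

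*(i) If $\omega\le\omega^*$, then $R_{m,n}\ge\omega-1/n$ for all $m$ and all $n>\Delta$. Moreover, every estimator $\hat q\in\{-1,1\}^m$ has $\mathbb E(\hat q\cdot q/m)^2\le1/m+\Delta/n$ on some instance.*

*(ii) If $\omega>\omega^*$, there are $c,D_0,n_0>0$, depending only on $\Delta$ and $\omega$, such that $R_{m,n}\le\omega-c$ whenever $n\ge n_0$ and $D\ge D_0$.*

### 4.3 An error floor

For large $\Delta$, a rule can still maintain a small pool of items whose ratings are tied. The last few users can be confined to this pool without changing the law of the graph, and then the sign of their reliability is hidden. Let
$$\Phi(x)=(1-x)^{-1/2}-1.$$

**THEOREM 4.3 (ERROR FLOOR).** *Fix $0<\omega\le1/6$. As $\Delta\to\infty$,*
$$e^{-\Delta\Phi(\omega)-o(\Delta)}\le R_-\le R_+\le e^{-\Delta\Phi(\omega)+o(\Delta)}.$$
*For $1/6<\omega<1$ the lower bound still holds, and $R_+\le e^{-\Delta\omega/2+o(\Delta)}$.*

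### 4.4 Ratio of eigenvectors

Algorithm 1 of [2] divides the top eigenvector of $U^tU$ entrywise by that of $G^tG$, after scaling each by the square root of its eigenvalue. On a $(D,\Delta)$-regular graph it returns $\hat w=\sqrt{n/(D\Delta)}\,\sigma y$, where $\sigma$ and $y$ are the top singular value and unit right singular vector of $U$.

**THEOREM 4.4 (USER ERROR BOUND).** *Consider any selection rule that always produces a $(D,\Delta)$-regular graph, and let $\mu_2$ be the second eigenvalue of $G^tG$. With probability at least $1-\zeta$,*
$$\operatorname{dist}(\hat w,w)^2\le\frac{16\mu_2}{D\Delta}+\frac{128}{\Delta}+\frac{384\ln(n\Delta/\zeta)}{D}.$$

## 5. ANALYSIS

We first characterize the crowds that can be disguised as noise, and turn the obstruction to such a disguise into an estimator. We then bound the floor from both sides, and finish with a matrix tail bound. When discussing a single item we drop the index $i$.

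### 5.1 Erasing a crowd

Call $w$ *erasable* if there are uniform rules, one for each $q$, such that for uniformly random $q$ the ratings are independent fair signs given $G$. For a set $K$ of users, let $n_j(K)=|\{k\in K:k>j\}|$.

**LEMMA 5.1.** *Let $K$ be the support of $w$, and let $n_j=n_j(K)$. Then $w$ is erasable if and only if $|w_j|\le(1-p)^{n_j}$ for all $j\in K$.*

PROOF. Assume the inequalities. We define a joint law for one item. Draw $G$ with independent Bernoulli$(p)$ entries, and fill it with fair signs to get $U$. Let $\ell$ be the last rater in $K$, and draw $q\in\{-1,1\}$ with
$$\mathbb E[q\mid U]=w_\ell U_\ell\,(1-p)^{-n_\ell}.\tag{2}$$
If there is no rater in $K$, use mean zero. Since $\mathbb E[q\mid G]=0$, the quality is uniform and independent of $G$.

Suppose $j\in K$ rates the item. With probability $(1-p)^{n_j}$ we have $\ell=j$, and otherwise $U_\ell$ is a later fair sign. So $\mathbb E[q\mid U_{\le j}]=w_jU_j$, and for $a,b\in\{-1,1\}$,
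$$\Pr[q=a,\ U_j=b\mid U_{<j},\,G_j=1]=\tfrac14(1+w_jab).$$
Thus, given $q$, $U_{<j}$, and $G_j=1$, the rating is correct with probability $(1+w_j)/2$. The same holds for $j\notin K$, whose sign is independent of everything else.

Now let the rule give each item to user $j$ independently, with probability $\Pr[G_j=1\mid q,U_{<j}]$ computed from this law. By the chain rule, the process reproduces the law on every item, independently across items. So the rule is uniform for each $q$, and it erases $w$.

Conversely, suppose $w$ is erased. Fix an item and $j\in K$. Let $F$ be the event that a later user in $K$ rates the item, and let $k$ be the first such user. Then
$$0=\mathbb E[U_jU_k/w_k;\,F]=\mathbb E[qU_j;\,F].$$
The first equality uses the fairness of the signs, and the second uses the rating model. Since $\mathbb E[qU_j]=pw_j$, we get $p|w_j|=|\mathbb E[qU_j;F^c]|\le p(1-p)^{n_j}$. ∎

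Erasure needs neither negative reliabilities nor a special arrival order. If $\alpha n$ users have reliability $a>0$ and the rest have reliability zero, the lemma applies in every order once $\Delta\alpha<\ln(1/a)$ and $n$ is large.

Define
$$\beta_n=p\sum_{r=0}^{n-1}(1-p)^{2r}=\frac{1-(1-p)^{2n}}{2-p}.$$
Then $\beta_n\ge\Delta\omega^*$, and $\beta_n\to\Delta\omega^*$ as $n\to\infty$.

PROOF OF THEOREM 4.2(i). Let $\gamma=\sqrt{\Delta\omega/\beta_n}\le1$, and put $w_j=s_j\gamma(1-p)^{n-j}$ for independent uniform signs $s_j$. Then $\|w\|^2=n\omega$. Draw $q$ uniformly and use the rule of Lemma 5.1. The law of $U$ does not depend on $s$, so $s$ is still uniform given $U$. For any estimate $\hat w$, the conditional mean of $|\hat w\cdot w|$ is therefore at most $\|\hat w\|$. Hence
$$n\,\mathbb E\operatorname{dist}(\hat w,w)^2\ge\mathbb E\big[\|\hat w\|^2+n\omega-2\|\hat w\|\big]\ge n\omega-1.$$

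By (2), distinct items satisfy $\mathbb E[q_iq_{i'}\mid U]=0$ unless they have the same last rater. That event has probability at most $p$. So $\mathbb E(\hat q\cdot q)^2\le m+m^2p$. ∎

### 5.2 Estimation above the threshold

Let $\omega>\omega^*$, and fix the constants
$$\tau=\frac\Delta2\big(\omega-\sqrt{\omega\omega^*}\big),\quad \theta=\frac{\tau}{4\Delta},\quad C=\Delta^2\Big(\frac{\Delta^2}{\theta^2}+1\Big),\quad \epsilon=\frac{\tau^2}{2C},\quad h=\min\Big(\theta^2,\frac\epsilon2\Big).$$
Note that $\epsilon\le\theta\le\omega/8$. In this subsection $o(1)$ refers to $n\to\infty$, uniformly over instances with $D\ge D_0$.

A *candidate* is a vector $x\in(h\mathbb Z\cap[-1,1])^n$. Let $K(x)=\{k:|x_k|\ge\theta\}$. The *successor* of a rater $j$ of item $i$ is the first later rater of $i$ who lies in $K(x)$, if there is one. Put $c^x_{ijk}=x_j/x_k$ if $j$ rates $i$ and has successor $k$, and $c^x_{ijk}=0$ otherwise. Define
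$$T(x)=\frac1m\sum_{i,j,k}c^x_{ijk}U_{ij}U_{ik},\qquad \chi(x,y)=\frac1n\max_I\Big|\sum_{j\in I}x_jy_j\Big|,$$
where $I$ ranges over intervals of users.

> **Input:** $U$, $\Delta$, $\omega$.
> 1. Among the candidates with $T(x)\ge\tau$, take a maximal list in which distinct members satisfy $\chi\le\epsilon$. If it is empty, output $0$.
> 2. Choose a member $x$ and an index $k\in\{0,\dots,n\}$ uniformly at random.
> 3. Output $\kappa y$, where $y=(x_1,\dots,x_k,0,\dots,0)$ and $\kappa=\epsilon^3/256$.
>
> **Algorithm A:** Successor agreement.

**LEMMA 5.2.** *Let $x^*$ be $w$ rounded toward zero to a candidate. With probability $1-o(1)$, $T(x^*)\ge\tau$.*

PROOF. Write $x=x^*$ and $K=K(x)$. The coefficient $a_{ik}=\sum_jc^x_{ijk}U_{ij}$ is known before user $k$ rates, and $\sum_ka_{ik}^2\le\delta_i^2/\theta^2$. By (1), replacing the factor $U_{ik}$ by $q_iG_{ik}w_k$ changes $T(x)$ by $O(m^{-1/2})$ in $L^2$. Also $|w_k/x_k-1|\le h/\theta\le\theta$ on $K$. So, up to this error,
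$$T(x)\ge\frac1m\sum_{i,j}x_jq_iU_{ij}-\frac1m\sum_i\ \sum_{\substack{j\text{ rates }i\\ \text{with no successor}}}|x_j|-\frac\theta m\sum_i\delta_i.$$

By (1) and the independence of the entries of $G$, each of the three terms is within $O(m^{-1/2})$ of its mean in $L^2$. The first has mean $p\,x\cdot w\ge\Delta(\omega-\theta)$. The third has mean $\theta\Delta$. The second has mean
$$p\sum_j|x_j|(1-p)^{n_j(K)}\le\theta\Delta+\sqrt{\Delta\omega\,\beta_n}.$$
Here the users outside $K$ contribute at most $\theta\Delta$. On $K$ the numbers $n_j(K)$ are distinct, and we applied Cauchy–Schwarz. Altogether $T(x)\ge2\tau-3\theta\Delta-o(1)=\frac54\tau-o(1)$ in probability. ∎

**LEMMA 5.3.** *If $D_0$ is large enough, then with probability $1-o(1)$ the list has at most $1/\epsilon$ members.*

PROOF. For candidates $x$ and $y$, let $\Gamma(x,y)=\frac1m\sum_{ijk}c^x_{ijk}c^y_{ijk}$. This depends only on $G$. Its mean is
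$$p^2\sum_{k\in K(x)\cap K(y)}\frac1{x_ky_k}\sum_{j<k}x_jy_j(1-p)^{n_{jk}},$$
where $n_{jk}$ counts the users of $K(x)\cup K(y)$ strictly between $j$ and $k$. The weights $(1-p)^{n_{jk}}$ lie in $[0,1]$ and are nondecreasing in $j$. By partial summation, the inner sum is at most $n\chi(x,y)$ in absolute value. So the mean is at most $\Delta^2\chi(x,y)/\theta^2$.

Next, $\Gamma(x,y)$ averages $m$ independent variables bounded in absolute value by $\delta_i/\theta^2$, and $\mathbb Ee^{\delta_i}\le e^{2\Delta}$. By Bernstein's inequality, it exceeds its mean by $\epsilon$ with probability at most $e^{-c'm}$, where $c'>0$ depends only on $\Delta$ and $\omega$. There are at most $(2/h+1)^{2n}$ pairs, and $m=nD/\Delta$. For large $D_0$, with probability $1-o(1)$ we therefore have
$$\Gamma(x,y)\le\Delta^2\chi(x,y)/\theta^2+\epsilon\quad\text{for all }x,y.$$
With probability $1-o(1)$ we also have $\frac1m\sum_i\binom{\delta_i}2\le\Delta^2$.

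For a list $x^1,\dots,x^N$, Cauchy–Schwarz over the triples $(i,j,k)$ now gives
$$N^2\tau^2\le\Big(\sum_aT(x^a)\Big)^2\le\Delta^2\sum_{a,b}\Gamma(x^a,x^b)\le C(N+\epsilon N^2).$$
Since $C\epsilon=\tau^2/2$, this yields $N\le1/\epsilon$. ∎

PROOF OF THEOREM 4.2(ii). For large $n$, the events in both lemmas hold together with probability at least $1/2$. Assume they do. Then some list member $x$ has $\chi(x,w)\ge\epsilon/2$. Indeed, if $x^*$ is listed, then $\chi(x^*,w)\ge\omega-h$. Otherwise maximality gives a member with $\chi(x,x^*)>\epsilon$, and $\|x^*-w\|_\infty\le\epsilon/2$.

So some prefix sum of the numbers $x_jw_j$ has absolute value at least $\epsilon n/4$. Moving its endpoint by at most $\epsilon n/8$ leaves at least $\epsilon n/8$. Algorithm A picks this member and such an endpoint with probability at least $\epsilon\cdot\epsilon/16$. Hence $\mathbb E|y\cdot w|\ge\kappa n$, and
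$$\mathbb E\operatorname{dist}(\kappa y,w)^2\le\omega+\kappa^2-2\kappa^2=\omega-\kappa^2.\qquad∎$$

### 5.3 Lower bound on the floor

Let $a=\sqrt\omega<1$ and fix an integer $b\ge1$. Put
$$\alpha=\binom{2b}b\Big(\frac{1-\omega}4\Big)^b,\qquad \rho=\alpha^{-1/(2b)}>1.$$
Thus $\alpha$ is the probability that $2b$ users of reliability $a$ split evenly.

**LEMMA 5.4.** *For $\Delta\ge2$, we have $R_-\ge\omega\alpha(1-a)^{2b}e^{-\Delta(\rho-1)}/\Delta$.*

PROOF. Let $n>\rho\Delta$, and put
$$\pi_0=\alpha(1-a)^{2b}\Big(\frac{1-\rho p}{1-p}\Big)^n,\qquad n'=\lfloor\pi_0/p\rfloor\le n/2.$$
Call the last $n'$ users *late* and the others *early*. Early users have reliability $a$. Late users all have reliability $a$ under $w$, and all have reliability $-a$ under $w'$. We use the same rule in both cases, independently for each item.

*Early users.* Initially the item is marked with probability $\alpha$. Group its ratings into consecutive blocks of $2b$. The item loses its mark whenever a completed block is not evenly split. When user $j$ arrives and $G_{<j}=g$, let $\nu(g)$ be the conditional probability, given $g$, that the item is marked. She receives the item with probability
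$$\rho p\ \text{ if it is marked},\qquad p\,\frac{1-\rho\nu(g)}{1-\nu(g)}\ \text{ if it is not}.$$
If $g$ contains $k$ ratings, then by induction on $j$,
$$\nu(g)=\frac{\alpha\,(\rho p)^k(1-\rho p)^{j-1-k}\,\alpha^{\lfloor k/(2b)\rfloor}}{p^k(1-p)^{j-1-k}}=\alpha\,\rho^{\,k\bmod 2b}\Big(\frac{1-\rho p}{1-p}\Big)^{j-1-k}\le\frac1\rho .$$
So both selection probabilities are valid, and $\Pr[G_j=1\mid g]=p$, which continues the induction. None of these quantities depends on $q$.

*Blank items.* After the early users, declare a marked item *blank* with probability $\prod(1-a)/(1+aqU_j)$. The product runs over the unfinished block, and it cancels the bias of those ratings. Given $q$ and the early assignment $g$, the item is blank with a probability $\pi(g)\ge\pi_0$ that does not depend on $q$. Given also that it is blank, its ratings are uniform over the patterns whose completed blocks are evenly split. They are therefore independent of $q$.

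*Late users.* Let $\pi_1=1-(1-p)^{n'}\le\pi_0$. With probability $\pi_1/\pi(g)$, a blank item is given to a Bernoulli$(p)$ subset of the late users, conditioned to be nonempty. In all other cases the item gets no late user. Given $g$, the late raters then form a Bernoulli$(p)$ subset, so the rule is uniform.

Take $q$ uniformly random. On an item with late raters, $q$ is still uniform given the assignment and the early ratings. Negating all late reliabilities therefore leaves the law of $U$ unchanged. By the triangle inequality, for every $m$,
$$R_{m,n}\ge\tfrac14\operatorname{dist}(w,w')^2=\omega n'/n.$$
Letting $n\to\infty$ proves the lemma. ∎

As $b\to\infty$ we have $\rho-1\to\Phi(\omega)$. This proves the lower bound in Theorem 4.3.

### 5.4 Upper bound on the floor

A *row law* for $w$ is a distribution of $(q,U)\in\{-1,1\}\times\{-1,0,1\}^n$ in which the $G_j=|U_j|$ are independent Bernoulli$(p)$ variables and
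$$\mathbb E[qU_j\mid q,U_{<j},G_j]=w_jG_j\quad\text{for all }j.$$
Call $w$ and $w'$ *confusable* if both have mean square $\omega$ and they have row laws with the same marginal on $U$.

**LEMMA 5.5.** *For fixed $n$, $\limsup_mR_{m,n}$ is at most the supremum of $\operatorname{dist}(w,w')^2$ over confusable pairs.*

PROOF. Let $\mathcal S$ be the set of pairs $(w,P)$ with $\|w\|^2=n\omega$ and $P$ a row law for $w$. It is cut out of a compact set by finitely many continuous equations. These prescribe the law of $G$, and state that $\mathbb E[qU_j-w_jG_j;\,(q,U_{<j})=y]=0$ for all $j$ and $y$.

By (1) and uniformity, the true $w$ and the empirical law of the $m$ rows satisfy these equations up to $O(m^{-1/2})$ in $L^2$, uniformly over instances. By compactness, their distance from $\mathcal S$ tends to zero in probability.

Let the estimator choose a point $(\hat w,\hat P)\in\mathcal S$ whose marginal on $U$ is closest to the empirical one. We then have two points of $\mathcal S$ whose marginals are $o(1)$ apart. One carries $\hat w$, and the other carries a vector within $o(1)$ of $w$. Every limit of such pairs of points gives a confusable pair. The loss is bounded, so the lemma follows. ∎

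**LEMMA 5.6.** *Confusable pairs satisfy $\operatorname{dist}(w,w')^2\le32/\Delta$.*

PROOF. For a unit vector $z$,
$$q\,(z\cdot U)-p\,(z\cdot w)=\sum_jz_j(qU_j-w_jG_j)+\sum_jz_jw_j(G_j-p).$$
Each sum has orthogonal terms and second moment at most $p$. Thus $\sqrt{\mathbb E(z\cdot U)^2}$ is within $2\sqrt p$ of $p|z\cdot w|$, and likewise of $p|z\cdot w'|$. Apply Fact 4.1 with $\epsilon=4/\sqrt p$. ∎

To sharpen this bound, we test each user against a vote of the others, giving more weight to items with many informative raters. Only *earlier* raters may enter the weights, because the presence of later ones can depend on her answer.

**LEMMA 5.7.** *Let $\psi$ be a fixed affine function with $\psi(x)\le\min(\Phi(x),2x/3)$ on $[0,1)$. Then $R_+\le e^{-\Delta\psi(\omega)+o(\Delta)}$ as $\Delta\to\infty$.*

PROOF. Let $w,w'$ be confusable, and let $d_k=|w_k-w'_k|$. After negating $w'$ and its quality variable if necessary, Lemma 5.6 gives $\frac1n\sum_kd_k^2\le32/\Delta$. Fix $\eta\in(0,1)$, and put
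$$v_k=(1-\eta)w_k,\qquad L_k=e^{-qU_k\operatorname{artanh}v_k},\qquad r_k=(1+\eta)\,\frac{1-v_k^2+d_k}{\sqrt{1-v_k^2}}.$$

Work under the row law of either $u\in\{w,w'\}$. Given $q$, $U_{<k}$, and $G_k=1$, the mean of $L_k$ is $(1-v_ku_k)/\sqrt{1-v_k^2}\le r_k/(1+\eta)$. So $M_j=\prod_{k\le j}L_kr_k^{-G_k}$ is a supermartingale, and
$$\mathbb EM_j\le\mathbb EM_{j-1}-\frac{\eta}{1+\eta}\,\mathbb E[G_jM_{j-1}].$$
Summing over $j$ gives
$$\sum_j\mathbb E[G_jM_{j-1}]\le2/\eta.\tag{3}$$

Fix $j$, and define
$$A_j=\prod_{k<j}\big(1+p(r_k^{-1}-1)\big),\qquad B_j=\prod_{k>j}\big(1+p(r_k^2-1)\big),\qquad\Lambda=\prod_{k>j}r_k^{-G_k}.$$
Let $\mathbb E_j$ and $\Pr_j$ refer to the law reweighted by $G_j\prod_{k<j}r_k^{-G_k}/(pA_j)$. Since the entries of $G$ are independent, this is a probability law and $\mathbb E_j\Lambda^{-2}=B_j$. The weight is known before user $j$ rates, so $\mathbb E_j[qU_j]=u_j$.

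Let $\hat q\in\{-1,1\}$ be any function of $U$. The number $\mathbb E_j[\hat qU_j]$ is the same under both laws, and it is within $2\Pr_j[\hat q\ne q]$ of $u_j$. By Hölder's inequality,
$$\Pr\nolimits_j[\hat q\ne q]\le\mathbb E_j[\Lambda;\,\hat q\ne q]^{2/3}\,B_j^{1/3}.$$

Take $\hat q$ to be the sign of $\sum_{k\in S}U_k\operatorname{artanh}v_k$, with ties broken arbitrarily. A mistake implies $\prod_{k\in S}L_k\ge1$. The supermartingale property then bounds $\mathbb E_j[\Lambda;\hat q\ne q]$ by $1$ when $S=\{k:k>j\}$. When $S=\{k:k\ne j\}$, it gives the bound $\mathbb E[G_jM_{j-1}]/(pA_j)$.

Let $\Pi_j$ be the larger value of this last quantity under the two laws. Using the better of the two votes,
$$d_j^2\le16B_j^{2/3}\min(1,\Pi_j)^{4/3}\le16B_j^{2/3}\Pi_j.$$
Applying (3) under both laws gives
$$\frac1n\sum_jd_j^2\le\frac{64}{\eta\Delta}\max_j\frac{B_j^{2/3}}{A_j}.\tag{4}$$

The $r_k$ are bounded above and below by positive constants depending on $\eta$. Hence
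$$\ln\frac{A_j}{B_j^{2/3}}\ge p\sum_{k<j}(r_k^{-1}-1)+p\sum_{k>j}\tfrac23(1-r_k^2)-O_\eta(\Delta^2/n).$$
We have $r_k=(1+\eta)\sqrt{1-v_k^2}+O_\eta(d_k)$. By the assumption on $\psi$, both $r_k^{-1}-1$ and $\frac23(1-r_k^2)$ are at least $\psi(w_k^2)-O(\eta)-O_\eta(d_k)$. Since $\psi$ is affine and $p\sum_kd_k\le\sqrt{32\Delta}$, the right side is at least
$$\Delta\big(\psi(\omega)-O(\eta)\big)-O_\eta(\sqrt\Delta)-o(1)$$
as $n\to\infty$, uniformly in $j$ and in the pair. Substitute this into (4) and apply Lemma 5.5. Then let $\Delta\to\infty$, and finally $\eta\to0$. ∎

PROOF OF THEOREM 4.3. Only the upper bounds remain. The function $\Phi$ is convex, with $\Phi(0)=0$ and $\Phi'(0)=1/2$. So $\psi(x)=x/2$ is always admissible in Lemma 5.7. If $\omega\le1/6$, then $\Phi'(\omega)\le\frac12(6/5)^{3/2}<2/3$. The tangent to $\Phi$ at $\omega$ is nonpositive at zero, so it is admissible too, and it has $\psi(\omega)=\Phi(\omega)$. ∎

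### 5.5 Matrix tail bounds

The concentration argument of [2] needs independent ratings on a fixed graph. We use its martingale counterpart.

**THEOREM 5.8 (MATRIX FREEDMAN [14]).** *Let $X_1,\dots,X_N$ be self-adjoint $n\times n$ martingale differences with $\|X_s\|\le R$, and let $V=\sum_s\mathbb E[X_s^2\mid\text{past}]$. Then for $x,v>0$,*
$$\Pr\Big[\lambda_{\max}\Big(\sum_sX_s\Big)\ge x,\ \|V\|\le v\Big]\le n\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

**LEMMA 5.9.** *In the setting of Theorem 4.4, with probability at least $1-\zeta$ we have $\|Z\|^2\le S$, where $S=8D+24\Delta\ln(n\Delta/\zeta)$.*

PROOF. Let $Z_{(l)}$ be the matrix that keeps only the entries of $Z$ from the first $l$ ratings of each item. Reveal the ratings one at a time, user by user. Suppose user $j$ gives the $(k+1)$st rating of item $i$, where $k<l$. The off-diagonal part of $Z_{(l)}^tZ_{(l)}$ then changes by $Z_{ij}(e_jz^t+ze_j^t)$, where $z^t$ is row $i$ of $Z_{(k)}$.

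Here $z\perp e_j$ and $\|z\|^2\le4\Delta$. So the change is a martingale difference of norm at most $4\sqrt\Delta$, and its conditional second moment is at most $4\Delta e_je_j^t+zz^t$. Summing over the ratings,
$$V\preceq4D\Delta\,I+\sum_{k<l}Z_{(k)}^tZ_{(k)}.$$

Suppose $l$ is the first index with $\|Z_{(l)}\|^2>S$. Then $\|V\|\le2\Delta S$. The diagonal entries of $Z_{(l)}^tZ_{(l)}$ are at most $4D\le S/2$, so its off-diagonal part has an eigenvalue of at least $S/2$. By Theorem 5.8, this event has probability at most $ne^{-S/(24\Delta)}\le\zeta/\Delta$. A union bound over $l\le\Delta$ completes the proof. ∎

PROOF OF THEOREM 4.4. Let $J$ be the all-ones matrix. Write $U=p\,qw^t+N$, where
$$N=\operatorname{diag}(q)(G-pJ)\operatorname{diag}(w)+Z.$$
By regularity, $\|N\|\le\sqrt{\mu_2}+\|Z\|$. The best rank-one approximation of $U$ is within $2\|N\|$ of $p\,qw^t$ in spectral norm. Apply both matrices to a unit vector $z$, compare lengths, and use $p\sqrt m=\sqrt{D\Delta/n}$. This gives
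$$\big||\hat w\cdot z|-|w\cdot z|\big|\le2\|N\|\sqrt{n/(D\Delta)}.$$
By Fact 4.1, $\operatorname{dist}(\hat w,w)^2\le16(\mu_2+\|Z\|^2)/(D\Delta)$. Now apply Lemma 5.9. ∎

## 6. CONCLUSIONS

When the assignment can respond to earlier mistakes, more ratings per user cannot make up for too few ratings per item, even if the graph is exactly random. We located the threshold for nontrivial estimation and, for $\omega\le1/6$, the exponent of the remaining error. We also showed that the ratio of eigenvectors keeps its guarantee on regular expanders.

We do not know whether the threshold can be reached in polynomial time with bounded $D$. The exponent for $\omega>1/6$ is also open, as is the number of items needed to reach the floor.
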